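# On the Dimensions of Faces Exposed Jointly by Proper Separation of Convex Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Wright proved that, for two properly separable convex polyhedra of larger dimension $d$, some properly separating hyperplane contains a face of dimension at least $\lfloor d/2\rfloor$. We strengthen this bound to a complete characterization of the sets of maximal dimension pairs exposed by parallel separating hyperplanes. In particular, if the union of the polyhedra has dimension $n$ and $p+q\le n-1$, then faces of dimensions at least $p$ and $q$ can be exposed together whenever they can be exposed separately. The necessary conditions extend to $m$ polyhedra whose relative interiors have no common point. For $m\ge3$ full-dimensional polytopes, they are also sufficient when all prescribed codimensions are at least $m$.

**Keywords** Proper separation · Exposed faces · Minkowski difference · Separation of finite families · Linear programming

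## 1 Introduction

A hyperplane separates two convex sets *properly* if it separates them and does not contain both. For nonempty convex sets in a Euclidean space, such a hyperplane exists exactly when the relative interiors do not meet [6, Theorem 11.3]. Soltan describes all of these hyperplanes in [8] and surveys the subject in [9].

For polyhedra $\mathcal A$ and $\mathcal B$, one may ask how large a face such a hyperplane can contain. Call a pair $(p,q)$ of nonnegative integers *attainable* if there are parallel, possibly equal, properly separating hyperplanes $\mathcal H_{\mathcal A}$ and $\mathcal H_{\mathcal B}$ with

$$\dim(\mathcal H_{\mathcal A}\cap\mathcal A)\ge p,\qquad \dim(\mathcal H_{\mathcal B}\cap\mathcal B)\ge q .$$

Let $n$ be the dimension of the affine hull of $\mathcal A\cup\mathcal B$. Wright [11, Theorem 2] showed that some attainable pair has $p+q\ge n-1$. His main theorem follows: one of the polyhedra has a face of dimension at least $\lfloor d/2\rfloor$ in a properly separating hyperplane, where $d=\max\{\dim\mathcal A,\dim\mathcal B\}$. He also notes a related unproved statement of Klee [5] on strong separation.

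Wright's examples show that the number $\lfloor d/2\rfloor$ cannot be raised. His results leave open which sets of attainable pairs occur. We find one further constraint and prove that there are no others. Throughout, integer vectors are ordered componentwise.

**Theorem 1** *Let $\mathcal A$ and $\mathcal B$ be nonempty convex polyhedra that can be properly separated, and let $n=\dim(\mathcal A\cup\mathcal B)$. Their maximal attainable pairs can be listed as $(p_1,q_1),\dots,(p_r,q_r)$, with $r\ge1$, so that*

$$0\le p_1<\dots<p_r\le n-1,\qquad n-1\ge q_1>\dots>q_r\ge0, \tag{1}$$

$$p_k+q_k\ge n-1\quad(1\le k\le r),\qquad p_k+q_{k+1}\ge n-2\quad(1\le k<r). \tag{2}$$

*In particular, if $(p,0)$ and $(0,q)$ are attainable and $p+q\le n-1$, then $(p,q)$ is attainable.*

**Theorem 2** *Every nonempty list of integer pairs satisfying (1) and (2) is the list of maximal attainable pairs for two $n$-dimensional polytopes in $\mathbb R^n$. The polytopes may be chosen to meet only at a common vertex, or to be disjoint.*

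Thus Theorem 1 allows the two dimensions to be prescribed, subject only to each being possible by itself and to their sum being at most $n-1$. For example, suppose that two full-dimensional polyhedra each have a facet in some separating hyperplane. Then *every* pair with $p+q=n-1$ is attainable. Likewise, if an affine automorphism interchanges $\mathcal A$ and $\mathcal B$, then $p_r=q_1\ge\lfloor n/2\rfloor$, and so $(\lfloor n/2\rfloor,\lfloor (n-1)/2\rfloor)$ is attainable.

The second inequality in (2) expresses a connectivity property that holds for any number of polyhedra. We use separation of finite families in the manner of Dubovitskii and Milyutin [4] and Vlach [10]. A *separator* of nonempty polyhedra $\mathcal P_1,\dots,\mathcal P_m\subseteq\mathbb R^d$ is a tuple $u=(u_1,\dots,u_m)$ of vectors such that

$$\sum_i u_i=0,\qquad \sum_i u_i\cdot x_i\le0\quad\text{whenever each }x_i\in\mathcal P_i,$$

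with strict inequality for some choice of the $x_i$. The *type* of $u$ is the vector whose $i$th entry is the codimension, within $\mathcal P_i$, of the face on which $u_i$ is maximized. The *profile* of the family is the set of minimal types.

Write $|t|$ for the sum of the entries of $t$, and $t\vee t'$ for the componentwise maximum. A nonempty set $T$ of pairwise incomparable nonnegative integer vectors is *$\ell$-admissible* if

1. $|t|\le\ell+1$ for every $t\in T$, and
2. the graph on $T$ that joins $t$ to $t'$ when $|t\vee t'|\le\ell+2$ is connected.

**Theorem 3** *Consider $m\ge2$ nonempty convex polyhedra whose relative interiors have no common point. Let $\ell$ be the dimension of the intersection of the linear subspaces parallel to their affine hulls. Then their profile is $\ell$-admissible.*

**Theorem 4** *Let $m\ge3$. Every $d$-admissible set $T\subset\mathbb Z^m$ whose members have all entries at least $m$ is the profile of $m$ full-dimensional polytopes in $\mathbb R^d$ with empty intersection.*

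The hypothesis of Theorem 4 requires $d\ge m^2-1$. We show below that the restriction on the entries cannot simply be dropped, but we do not know whether $m$ is the best threshold.

Our starting point is Wright's use of a facet of the Minkowski difference, and condition 1 is a routine extension of his argument. The contributions here are condition 2 and the two converses. Condition 2 rests on the classical fact that the facets visible from a point are connected through ridges, which is familiar from line shellings [2]. The closest earlier use of such reasoning known to us is by Barba et al. [1, Lemma 2]. They follow vertex types along the graph of $P\cap(-P)$ to find antipodal points on the middle skeleta of a polytope $P$; see also Dobbins [3].

Theorems 1 and 3 are proved in Sect. 2, and Sect. 3 constructs the examples for Theorems 2 and 4. Section 4 shows how to calculate, in polynomial time for rational data, hyperplanes attaining $(p,q)$ from given ones attaining $(p,0)$ and $(0,q)$.

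## 2 Proof of Theorems 1 and 3

We use standard facts about polyhedra from [6, 7], and write $\operatorname{ri}$ for relative interior. Consider polyhedra $\mathcal P_i\subseteq\mathbb R^d$ as in Theorem 3. Let $\pi$ be the orthogonal projection of $(\mathbb R^d)^m$ onto $W=\{u\mid\sum_i u_i=0\}$, and put

$$\mathcal D=\pi(\mathcal P_1\times\dots\times\mathcal P_m).$$

For $m=2$, this is a linear copy of the Minkowski difference. The kernel of $\pi$ is the diagonal, so $N=\dim\mathcal D$ equals $\sum_i\dim\mathcal P_i-\ell$. Since linear maps commute with relative interiors, $0\notin\operatorname{ri}\mathcal D$. The separators are the vectors of $W$ that, as linear forms, are nonpositive and not identically zero on $\mathcal D$. In particular, separators exist.

The preimage in $\prod_i\mathcal P_i$ of a nonempty face $G$ of $\mathcal D$ is a product of faces $\prod_iG_i$. Define $c(G)_i=\dim\mathcal P_i-\dim G_i$. If a separator is maximized on $\mathcal D$ exactly at $G$, its type is $c(G)$. Also, $G\subseteq G'$ implies $c(G)\ge c(G')$. Since $\dim G\le\sum_i\dim G_i$, we have

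$$|c(G)|\le\ell+N-\dim G. \tag{3}$$

If $0\notin\operatorname{aff}\mathcal D$, some separator is constant on $\mathcal D$. The profile is then $\{0\}$, which is admissible. Otherwise we identify $\operatorname{aff}\mathcal D$ with $\mathbb R^N$ and describe $\mathcal D$ by irredundant facet inequalities $g_k\cdot x\le\gamma_k$. Call the $k$th facet a *front facet* if $\gamma_k\le0$. The normal of a front facet is a separator.

**Lemma 1** *Every face of $\mathcal D$ exposed by a separator lies in a front facet. Any two front facets are joined by a sequence of front facets in which consecutive members share a face of dimension $N-2$.*

*Proof* Fix $z\in\operatorname{int}\mathcal D$ and put $o=-\varepsilon z$. For small $\varepsilon>0$,

$$g_k\cdot o>\gamma_k\ \text{ for front facets},\qquad g_k\cdot o<\gamma_k\ \text{ for all other facets}. \tag{4}$$

Let a separator $u$ expose $G$, and take $w\in\operatorname{ri}G$. If no front facet contains $w$, then (4) shows that a short step from $w$ toward $o$ stays in $\mathcal D$. This step increases $u$, since $u\cdot o>0\ge u\cdot w$, a contradiction. Hence a front facet contains $w$, and therefore contains $G$.

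For each front facet define

$$\lambda_k(x)=\frac{g_k\cdot(o-x)}{g_k\cdot o-\gamma_k},$$

so that its inequality reads $\lambda_k(x)\ge1$. For $x\in\operatorname{int}\mathcal D$, the segment from $o$ to $x$ enters $\mathcal D$ at

$$\rho(x)=o+\frac{x-o}{\min_k\lambda_k(x)}.$$

The facets containing $\rho(x)$ are precisely the front facets that attain this minimum. Each front facet is the unique minimizer on a nonempty open subset of $\operatorname{int}\mathcal D$, found near a relative interior point of that facet.

The $\lambda_k$ are distinct linear functions of $x-o$. No three are affinely dependent, for one would then be a convex combination of the other two and its inequality would be redundant. Hence any two agree on a hyperplane, and any three agree on a flat of codimension two.

Given two front facets, choose points in their respective open sets that lie on none of these hyperplanes and whose connecting segment misses all of these flats. The minimizer changes finitely often along the segment. At each change, $\rho(x)$ lies on exactly two facets, which therefore share a face of dimension $N-2$. $\square$

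By the first assertion of the lemma, each member $t$ of the profile equals $c(G)$ for a front facet $G$. Then (3) gives $|t|\le\ell+1$.

Given two members of the profile, join their facets as in the lemma. For each intermediate facet, choose a member of the profile below its type. Consecutive members $t,t'$ are both at most $c(R)$, where $R$ is the shared face of dimension $N-2$. So $|t\vee t'|\le\ell+2$ by (3). This proves Theorem 3.

Now take $m=2$, and put $a=\dim\mathcal A$ and $b=\dim\mathcal B$. The maximal attainable pairs are the pairs $(a-t_1,b-t_2)$ with $t$ in the profile. They can be ordered as in (1), since a properly separating hyperplane does not contain $\mathcal A\cup\mathcal B$.

If the two affine hulls are disjoint, the only maximal pair is $(a,b)$, and $a+b\ge n-1$. Otherwise $n=a+b-\ell$, and condition 1 gives $p_k+q_k\ge n-1$. For $k<r$, condition 2 provides an edge between indices $i\le k$ and $j\ge k+1$. Hence

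$$p_k+q_{k+1}\ge p_i+q_j\ge a+b-(\ell+2)=n-2 .$$

Finally, suppose that $p\le p_r$, $q\le q_1$ and $p+q\le n-1$. Let $k$ be the least index with $p_k\ge p$. Either $k=1$, or

$$q_k\ge n-2-p_{k-1}\ge n-1-p\ge q. \tag{5}$$

In both cases $(p,q)\le(p_k,q_k)$, which completes the proof of Theorem 1.

## 3 Examples Showing Sufficiency of the Conditions

### 3.1 Examples with Two Polytopes

We prove Theorem 2. Two intervals suffice when $n=1$, so let $n\ge2$. Let $\Sigma$ be the set of nonnegative integer pairs lying below some $(p_k,q_k)$. By (2) and the argument for (5),

$$(s,n-1-s)\in\Sigma\qquad\text{for }p_1\le s\le p_r. \tag{6}$$

We first construct a simplicial $(n-1)$-polytope $Z$ with red and blue vertices, such that the number of red vertices on a facet takes exactly the values $s$ with $p_1\le s\le p_r$. Begin with the convex hull of a red $p_1$-simplex and a blue $(n-1-p_1)$-simplex that lie in complementary subspaces and have barycenter $0$. A simplex of dimension zero is omitted. Every facet of this hull has $p_1$ red vertices.

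Suppose the largest value obtained so far is $s<p_r$. Choose a facet with $s$ red vertices, and add a red point beyond that facet and beneath all the others. Each new facet has $s$ or $s+1$ red vertices. The value $s+1$ occurs because the chosen facet had a blue vertex. The value $s$ survives on a new facet if $s\ge1$, and on another original facet if $s=0$. Repeating this step produces $Z$.

By the *rank* of a point set we mean the largest size of an affinely independent subset. For each $k$, choose a facet of $Z$ with $p_k$ red vertices. These facets are distinct, and the $k$th has $n-1-p_k\le q_k$ blue vertices. Mark further blue points in its relative interior until its blue points have rank $q_k$. (A point may carry both colors.) This affects no other facet. Finally, mark points of both colors in the interior of $Z$ until each color has rank $n$.

Place $Z$ in the hyperplane $x_n=1$ of $\mathbb R^n$, and define

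$$\mathcal A=\operatorname{conv}(\{0\}\cup\{\text{red points}\}),\qquad \mathcal B=-\operatorname{conv}(\{0\}\cup\{\text{blue points}\}).$$

These $n$-polytopes meet only at their common vertex $0$. The separating hyperplanes are the hyperplanes $\mathcal H$ through $0$ that have $Z$ on one side. The dimensions of $\mathcal H\cap\mathcal A$ and $\mathcal H\cap\mathcal B$ are the ranks of the red and the blue points in $\mathcal H\cap Z$.

The face $\mathcal H\cap Z$ lies in a facet of $Z$, and every facet arises from some $\mathcal H$. The chosen facets give the pairs $(p_k,q_k)$, and the others give pairs listed in (6). So the set of attainable pairs is exactly $\Sigma$.

For a disjoint example, take $o$ as in (4) for $\mathcal D=\mathcal A-\mathcal B$, and replace $\mathcal A$ by $\mathcal A-o$. By (4), the new difference $\mathcal D-o$ misses the origin, and its front facets are the translates of the old ones. The profile is therefore unchanged. This proves Theorem 2.

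### 3.2 Examples with Three or More Polytopes

Some restriction is needed here. The set

$$\{(1,3,0),\ (1,2,1),\ (2,1,1),\ (3,1,0)\}$$

is $3$-admissible. If it were the profile of three full-dimensional polytopes in $\mathbb R^3$, the first two would have profile $\{(1,3),(3,1)\}$, contrary to Theorem 3.

Let $T$ be as in Theorem 4, let $e_i$ denote the $i$th unit vector, and define

$$\Lambda=\{c\in\mathbb Z^m\mid |c|=d+1,\ c\ge t\text{ for some }t\in T\}.$$

This set is connected under the steps $c\mapsto c+e_j-e_i$. Indeed, the vectors above a fixed $t$ are so connected. If $|t\vee t'|\le d+2$, choose $b\ge t\vee t'$ with $|b|=d+2$. Then $b-e_i\ge t$ and $b-e_j\ge t'$ for some $i,j$, and these two vectors are equal or one step apart.

We shall walk through $\Lambda$, enlarging one polytope at a time in a way that creates no unwanted type.

**Homogeneous notation.** Represent each full-dimensional polytope $\mathcal P_i$ by the cone $K_i\subset V=\mathbb R^{d+1}$ generated by $\{1\}\times\mathcal P_i$. Let $h$ denote the first coordinate. A *system* is a nonzero tuple $f=(f_1,\dots,f_m)$ of linear forms on $V$ such that

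$$f_i\ge0\text{ on }K_i,\qquad \sum_if_i=-\tau h\ \text{ for some }\tau\ge0 .$$

Its *faces* are the cones $F_i=K_i\cap\ker f_i$, and its *type* lists their codimensions in $V$.

A separator $u$ gives a system of the same type through $f_i(1,x)=\max_{y\in\mathcal P_i}u_i\cdot(y-x)$. Conversely, the linear parts of the functions $-f_i(1,\cdot)$ form a separator whose type is no larger than that of $f$. So the profile is the set of minimal types of systems. Call the family *safe* if the type of every system lies above some member of $T$.

Cones are *transversal* if their relative interiors have a common point and the codimension of the intersection of their spans is the sum of their codimensions. In that case, if $G$ is one of the cones and $E$ is the intersection of the other spans, then $E+\operatorname{span}G=V$. It follows that transversality is preserved by two operations:

- **(T1)** Replacing $G$ by its image under a linear map sufficiently near the identity.
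- **(T2)** Replacing $G$ by a cone $F$ that has $G$ as a facet.

For (T1), the intersection of $E$ with the perturbed span varies continuously. For (T2), move the common point slightly along a vector of $E\cap\operatorname{span}F$ that points from $\operatorname{span}G$ into the side containing $F$.

A system $f$ of type $b$ is *tight* if all $f_i$ are nonzero and

$$\sum_if_i=0,\qquad |b|=d+2,\qquad \bigcap_i\operatorname{span}F_i=\{0\}.$$

Let $F_i^\perp$ be the space of forms vanishing on $F_i$. For a tight system, counting dimensions shows that

$$\text{the summation map }\bigoplus_iF_i^\perp\to V^*\text{ is onto, with kernel }\mathbb Rf. \tag{7}$$

Define

$$M_k=\bigcap_{i\ne k}\operatorname{span}F_i,\qquad Y_k=\bigcap_{i\ne k}\operatorname{ri}F_i .$$

The set $Y_k$ is open in $M_k$. Since $f_k\ne0$, (7) gives $\dim M_k=b_k-1$. We also have $M_k\cap\operatorname{span}F_k=\{0\}$, while all the other $M_l$ lie in $\operatorname{span}F_k$. Hence the subspaces $M_k$ are linearly independent.

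For $x\in\operatorname{ri}F_j$, $y\in Y_j$ and any system $g$ with $\sum_ig_i=-\tau h$, we have

$$g_j(x-y)=g_j(x)+\sum_{i\ne j}g_i(y)+\tau h(y)\ge0. \tag{8}$$

Equality forces $\tau=0$ and $g_i\in F_i^\perp$ for all $i$. By (7), equality therefore holds exactly when $g$ is a positive multiple of $f$. This lets us alter the family near a single system.

**Lemma 2** *Let $f$ be a tight system of a safe family, with type $c+e_j$ for some $c\in\Lambda$. Let $X_0$ be a finite set of vectors $x-y$ with $x\in\operatorname{ri}F_j$, $y\in Y_j$ and $h(x-y)>0$. Reserve finitely many systems not proportional to $f$. Suppose that $X$ is a sufficiently small perturbation of $X_0$ and that*

$$\dim\operatorname{span}(F_j\cup X)\le\dim F_j+1 .$$

*Then adjoining $X$ to the generators of $K_j$ gives a safe family. Each reserved system $g$ has $g_j>0$ on $X$, and so remains a system with the same faces.*

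*Proof* Normalize the systems of the original family so that they form a compact set. Choose an open neighborhood $U$ of $f$ that excludes the reserved systems and in which every $g_i$ is positive on the generators of $K_i$ outside $F_i$. By (8) and compactness, every system $g\notin U$ has $g_j>0$ on $X$ once the perturbation is small enough.

Every system of the new family is a system of the old one. Outside $U$, its faces are unchanged. Inside $U$, its $i$th face lies in $F_i$ for $i\ne j$, and its $j$th face lies in $\operatorname{span}(F_j\cup X)$. Its type is then at least $c$. $\square$

For $c\in\Lambda$, a *state $(c,j)$* consists of a tight system of type $c+e_j$ and cones $G_1,\dots,G_m$ such that

- $G_j=F_j$, and $G_i$ is a facet of $F_i$ for each $i\ne j$;
- any $m-1$ of the cones $G_i$ are transversal.

Thus $G_i$ has codimension $c_i+1$ for every $i$. By (T2), all the sets $Y_k$ of a state are nonempty. The next three lemmas provide a starting state and two ways of moving between states.

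**Lemma 3** *For each $c\in\Lambda$, there is a safe family that has a state $(c,1)$ and also a system with $\tau>0$.*

*Proof* Identify $\mathbb R^d$ with the space of tuples $(\xi,z_1,\dots,z_m)$, where $\xi\in\mathbb R^m$, $\sum_i\xi_i=0$ and $z_k\in\mathbb R^{c_k-1}$. Since $c_k\ge m$, we may label $m-1$ distinct coordinates of $z_k$ as $z_{ki}$, for $i\ne k$. Put $\varphi_i=\sum_{k\ne i}z_{ki}$ and

$$Q_i=\{(\xi,z)\mid \xi_i\ge\|z_i\|_\infty,\ \varphi_i\le1,\ \|(\xi,z)\|_\infty\le2\}.$$

The face $\Phi_i$ of $Q_i$ given by $\xi_i=0$ and $z_i=0$ has codimension $c_i$, and $0\in\operatorname{ri}\Phi_i$. In any separator of the $Q_i$, each $u_i$ must be maximized at $0$, and so must vanish on $\Phi_i$. It is therefore a form in $\xi_i$ and $z_i$ alone. The equation $\sum_iu_i=0$ now shows that the separator is a positive multiple of $(-\xi_1,\dots,-\xi_m)$, which exposes the faces $\Phi_i$.

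Let $\mathcal P_i=Q_i+\varepsilon v_i$, where $v_i$ has $z=0$ and $\xi_i=1$. By compactness, all normalized separators of the $\mathcal P_i$ approach the one just found as $\varepsilon\downarrow0$. For small $\varepsilon$ they expose subfaces of the $\Phi_i+\varepsilon v_i$, so the family is safe.

Identifying affine functions with their homogenizations, we see that the functions $\xi_i-\varepsilon$ form a system with $\tau=m\varepsilon>0$. When $m\varepsilon<1$, the functions

$$f_1=\xi_1-\varepsilon+m\varepsilon(1-\varphi_1),\qquad f_k=\xi_k-\varepsilon+m\varepsilon z_{k1}\quad(k\ne1)$$

form a system with sum zero. Let $G_i$ be the cone over the facet $\varphi_i=1$ of $\Phi_i+\varepsilon v_i$. The faces of $f$ are $G_1$ and the cones over $\Phi_k+\varepsilon v_k$ for $k\ne1$, so its type is $c+e_1$. A vector in all of their spans has $z=0$ and $\xi_i=\varepsilon h$ for every $i$. It must vanish because $\sum_i\xi_i=0$. Thus $f$ is tight.

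For fixed $k$, the equations $\xi_i=\varepsilon$, $z_i=0$ and $\varphi_i=1$, taken over all $i\ne k$, have independent linear parts. They have a solution in which every $z_{ki}$ equals $1$ and the remaining coordinates of $z_k$ vanish. For small $\varepsilon$, this solution is interior to all the translated bounding boxes. Hence the cones $G_i$ with $i\ne k$ are transversal. $\square$

**Lemma 4** *Given a state $(c,j)$ in a safe family, one enlargement as in Lemma 2 produces states $(c,i)$ for all $i\ne j$ simultaneously. The $j$th form of each new state vanishes on $X$.*

*Proof* Choose $x\in\operatorname{ri}F_j$ and $y\in Y_j$ with $h(x-y)>0$, and choose $\nu\in V$ with $f_j(\nu)=1$. For small $\delta>0$, take $X=\{x'\}$, where $x'=x-y-\delta\nu$. Note that $f_j(x')=-\delta$.

Fix $i\ne j$, and let $\varphi$ be a form that vanishes on $G_i$ and is positive on $F_i\setminus G_i$. By (7), there is a tuple $g$ of forms with

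$$\sum_lg_l=0,\qquad g_i-\varphi\in F_i^\perp,\qquad g_l\in F_l^\perp\quad(l\ne i).$$

Then $g_j(x-y)=\varphi(y)>0$. So $s=\delta/g_j(x')$ is positive for small $\delta$ and tends to zero with $\delta$. Consequently $f'=f+sg$ is a system of the enlarged family. Its faces are $G_i$ in position $i$, the cone $F_j+\mathbb R_+x'$ in position $j$, and $F_l$ in every other position. Its type is $c+e_i$.

Suppose that $v$ lies in the spans of all these faces. Then $f_l(v)=0$ for $l\ne j$, and hence $f_j(v)=0$. Since $f_j(x')\ne0$, this gives $v\in\operatorname{span}F_j$, and the tightness of $f$ gives $v=0$. Thus $f'$ is tight.

Finally, $G_j=F_j$ is a facet of $F_j+\mathbb R_+x'$. The unchanged cones $G_1,\dots,G_m$ therefore complete a state $(c,i)$. $\square$

**Lemma 5** *Suppose that a safe family has a state $(c,j)$ and that $c'=c+e_j-e_i\in\Lambda$, where $i\ne j$. Then one enlargement as in Lemma 2 produces a state $(c',i)$, whose $j$th form vanishes on $X$.*

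*Proof* Put $\tilde G_i=F_i$, and put $\tilde G_l=G_l$ for $l\ne i$. By (T2), any $m-1$ of these cones are transversal. The codimension of $\tilde G_l$ is $c'_l+1$ for $l\ne j$, and that of $\tilde G_j=F_j$ is $c'_j$. Hence, for $k\ne j$, the subspace

$$E_k=\bigcap_{l\ne k}\operatorname{span}\tilde G_l\subseteq M_k$$

has dimension $c'_k-m+2\ge2$. Choose $y_k\in\bigcap_{l\ne k}\operatorname{ri}\tilde G_l$ for each $k\ne j$. Because the $M_k$ are independent, some form $\psi$ vanishes at all these points but is not identically zero on any $E_k$.

Choose a polyhedral cone $C$ with the same span as $F_j$, such that $C\setminus\{0\}\subseteq\operatorname{ri}F_j$ and every $y_k$ lies in $\operatorname{ri}C$. Then $C^0=C\cap\ker\psi$ is a facet of $C^+=C\cap\{\psi\ge0\}$.

After $\tilde G_j$ is replaced by $C^0$, any $m-1$ of the cones are still transversal. Indeed, when the omitted index is $k\ne j$, the point $y_k$ remains a common relative interior point and the intersection of the spans loses exactly one dimension.

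Take $y\in Y_j$ and $\nu$ with $f_j(\nu)=1$, and define

$$Lx=x-h(x)(\varepsilon y+\delta\nu).$$

Let $X$ consist of the images under $L$ of the generators of $C^+$. Lemma 2 applies if we first choose $\varepsilon>0$ small and then choose $\delta>0$ sufficiently small; the set $X_0$ corresponds to $\delta=0$. By (7), there is a tuple $g$ with

$$\sum_lg_l=0,\qquad g_j-h\in F_j^\perp,\qquad g_l\in F_l^\perp\quad(l\ne j).$$

In particular, $g_j(y)=0$. Put $s=\delta/(1-\delta g_j(\nu))$ and $f'=f+sg$. For nonzero $x\in F_j$,

$$f'_j(x)=s\,h(x)>0,\qquad f'_j(Lx)=h(x)\bigl(-\delta+s(1-\delta g_j(\nu))\bigr)=0 .$$

So for small $\delta$, the tuple $f'$ is a system whose $j$th face is $LC^+$ and whose other faces are those of $f$. Its type is $c+e_j=c'+e_i$. It is tight because $M_j\cap L(\operatorname{span}F_j)=\{0\}$ when $L$ is near the identity. By (T1), the cones $LC^0$ and $\tilde G_l$ for $l\ne j$ complete a state $(c',i)$. $\square$

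We can now prove Theorem 4. Start with the family of Lemma 3, and reserve its system with $\tau>0$. Lemma 4 changes the second index of the current state at will, and Lemma 5 then performs any desired step in $\Lambda$. We can therefore visit all of $\Lambda$ while the family stays safe.

For each $t\in T$, stop at some $c\ge t$ and apply Lemma 4. This produces $m-1\ge2$ states of different types. Reserve the system of one of them, calling it $f^t$, and continue from another. No later state is proportional to a previously reserved system, because its $j$th form vanishes on the newly added generators while the reserved forms are positive there. So Lemma 2 preserves all reserved systems and their faces throughout the walk.

It remains to lower the type $b\ge t$ of $f^t$ to exactly $t$. Let $F_k$, $M_k$ and $Y_k$ refer to $f^t$. The vectors $x-y$ with $x\in\operatorname{ri}F_k$, $y\in Y_k$ and $h(x-y)>0$ form a nonempty open subset of $\operatorname{span}F_k\oplus M_k$. Since $b_k-t_k\le b_k-1=\dim M_k$, we may choose $b_k-t_k$ of them that are independent modulo $\operatorname{span}F_k$. Adjoin these to $K_k$, for all $k$ at once.

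By (8), the set of systems does not change, and only the multiples of $f^t$ acquire larger faces. The type of $f^t$ becomes $t$. After this has been done for each $t\in T$, the family is safe and every member of $T$ is a type. Its profile is therefore $T$. The reserved system with $\tau>0$ shows that the polytopes have no common point, and Theorem 4 is proved.

## 4 Calculating the Separating Hyperplanes

The sequence of facets in Lemma 1 may be very long, but it can be searched by bisection.

**Proposition 1** *In Theorem 1, suppose that $\mathcal A$ and $\mathcal B$ are given by rational linear inequalities, and let $p+q\le n-1$. From rational hyperplanes attaining $(p,0)$ and $(0,q)$, one can calculate hyperplanes attaining $(p,q)$ in polynomial time.*

*Proof* Affine hulls and relative interior points can be found by linear programming [7]. If the affine hulls are disjoint, linear algebra gives distinct parallel hyperplanes containing $\mathcal A$ and $\mathcal B$. Otherwise, we may assume that $\mathcal D=\mathcal A-\mathcal B$ is full-dimensional in $\mathbb R^n$.

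The vertex and facet complexities of a rational polyhedron are polynomially related [7, Theorem 10.2]. Without listing the facets of $\mathcal D$, we thus obtain a polynomial bound on the encoding size of each of their inequalities. In particular, we can calculate $z$ and $o$ satisfying (4).

For rational $x\in\operatorname{int}\mathcal D$, the point $\rho(x)$ is found from the linear program

$$\text{minimize } s\quad\text{subject to}\quad o+s(x-o)=v-w,\quad v\in\mathcal A,\quad w\in\mathcal B,\quad s\ge0 .$$

Let $G$ be the smallest face of $\mathcal D$ containing $\rho(x)$, and let $G_{\mathcal A}\times G_{\mathcal B}$ be its preimage. Since $\rho(x)\in\operatorname{ri}G_{\mathcal A}-\operatorname{ri}G_{\mathcal B}$, these two faces are defined by the inequalities of $\mathcal A$ and $\mathcal B$ that are active at every optimal solution. Further linear programs identify them. This yields their dimensions and, when $G$ is a facet, its normal.

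Let $w^0$ and $w^1$ be relative interior points of the faces of $\mathcal D$ exposed by the two given normals. For $i=0,1$, put

$$x^i=w^i+\eta_i(z-w^i)+(\eta_i^2,\eta_i^3,\dots,\eta_i^{n+1}).$$

Choose $\eta_0>0$, and then $\eta_1>0$, so small that the following conditions hold:

- Each $x^i$ lies in $\operatorname{int}\mathcal D$ and on no hyperplane $\lambda_k=\lambda_l$.
- The minimizing front facet at $x^i$ contains $w^i$.
- The point $x^1$ lies on no hyperplane spanned by $x^0$ and a flat where three of the $\lambda_k$ agree.

The first assertion of Lemma 1 ensures the second condition for small $\eta_i$. All three conditions are determined by signs of nonzero univariate polynomials of degree at most $n+1$, whose rational coefficients have polynomial size. Cauchy's root bound therefore supplies suitable $\eta_0$ and $\eta_1$ of polynomial size.

The segment $x^0+\theta(x^1-x^0)$, $0\le\theta\le1$, now has the properties used in Lemma 1. The parameters $\theta$ at which two of the $\lambda_k$ agree are rational, with denominators below a computable integer $Q$ of polynomial size. Choose a power of two $J>2Q^2$ of polynomial size, and form the grid consisting of $0$, $1$ and the odd multiples of $1/J$ between them. No tie occurs at a grid point, and at most one tie parameter lies between neighboring grid points. Neighboring points therefore give front facets that coincide or share a face of dimension $n-2$.

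The facet at $\theta=0$ has $\dim G_{\mathcal A}\ge p$, and the facet at $\theta=1$ has $\dim G_{\mathcal B}\ge q$. If the latter also has $\dim G_{\mathcal A}\ge p$, select it. Otherwise, binary search finds neighboring grid points whose facets $G$ and $G'$ satisfy

$$\dim G_{\mathcal A}\ge p>\dim G'_{\mathcal A}.$$

Their common face $R$ has $\dim R_{\mathcal A}\le p-1$, so

$$\dim G_{\mathcal B}\ge\dim R_{\mathcal B}\ge n-2-(p-1)\ge q,$$

and we select $G$. In either case, the outer normal of the selected facet, maximized over $\mathcal A$ and minimized over $\mathcal B$, gives the required hyperplanes. $\square$
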